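# Certifying Minimax Rank-1 Factorization: Tight Bounds under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of an $m\times n$ rank-one matrix, with entries in a known interval $[\underline\alpha,\bar\alpha]\subset(0,\infty)$, from an arbitrarily perturbed subset of its entries. We ask how accurately the best possible error guarantee can be computed from the positions of these entries. Let $\rho=\sqrt{\bar\alpha/\underline\alpha}$.

We first determine the minimax ratio of error to disturbance, over disturbances of all sizes and estimates of any rank. It equals the worst case of the small-disturbance constant of Hendrickx, Olshevsky and Saligrama, and a spectral bound overestimates it by a factor of at most $\rho^2$. Our main result is that, for every fixed $\rho>1$, no bound computable in polynomial time has a smaller worst-case factor. This assumes P ≠ NP and the Small-Set Expansion Hypothesis in its form for all sets up to a given size.

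When $\rho$ grows with the matrix one can do better: a semidefinite program achieves the factor $O(\rho\log(\rho(m+n)))$. For polynomially large $\rho$ its exponent is optimal, assuming NP ⊄ BPP and the exact-size form of the hypothesis.

## 1 Introduction

We consider the problem of estimating a positive rank-one matrix from the entries in a mask $\Omega$, after an adversary has added a disturbance $\Delta$ to them. The mask is arbitrary, and is described by a bipartite graph $G$ with Laplacian $L$.

Hendrickx, Olshevsky and Saligrama [1] determined the optimal amplification of infinitesimal disturbances. It is a generalized eigenvalue of two weighted Laplacians, whose weights depend on the unknown matrix. To obtain a guarantee that can be evaluated in advance, they replace the weights by their extreme values. For small disturbances this bounds the amplification by
$$\rho^2\sqrt{(m+n)/\lambda_2(L)}. \tag{1}$$
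For disturbances of arbitrary size their guarantee is $\tilde O(\rho^7(m+n)^{2.5}/\lambda_2(L))$. They observe that removing the weights may be conservative, since it ignores how the entries interact with the graph.

We study how far these guarantees can be improved. Large disturbances turn out to cost nothing: the minimax constant over all disturbances is exactly the worst infinitesimal one (Theorem 1). What remains is the loss from removing the weights, which can be as large as $\rho^2$. One might hope to recover it using resistances, cuts, flows or a convex relaxation. The table shows the best worst-case factor that any polynomial-time method can achieve.

| Range of entries | Achievable factor | Unachievable factor | Assumptions for the lower bound |
|---|---|---|---|
| any fixed $\rho>1$ | $\rho^2$ (Corollary 1) | anything below $\rho^2$ (Corollary 2) | SSEH$_\le$, P ≠ NP |
| $\rho=\Theta((m+n)^{1/25})$ | $\rho^{1+o(1)}$ (Theorem 4) | $\rho^{1-\epsilon}$ (Theorem 3) | SSEH$_=$, NP ⊄ BPP |

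The two forms of the Small-Set Expansion Hypothesis (SSEH) are stated in Section 5. The upper bounds are unconditional and hold for every connected mask.

### 1.1 Motivating Example: Certifying an Assignment

Here is the mechanism, described informally. A platform assigns tasks (columns) to workers (rows), and models each score as a product $x_iy_j$. Before collecting data, it wants to know how much a bias in the scores could be amplified.

Suppose that the workers are well calibrated against each other, and that each task is seen by a few of them. Consider a group of tasks that is only weakly tied to the other tasks. If the group is large, it is seen by a representative sample of workers, and the spread of the $x_i$ does no harm. If it is small, it may be seen only by workers with the smallest $x_i$. Its scale is then measured on the smallest entries of the matrix, while the error is paid on the largest ones. This costs a factor $\rho^2$.

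The true guarantee therefore depends on whether a *small* poorly connected group exists. The spectral gap does not answer this question.

## 2 Related Work

Log-linear estimators for rank-one completion appear in Király and Theran [2] and in [1]. Cosse and Demanet [3] prove stability of a semidefinite relaxation, with a constant that depends on the matrix, and Cifuentes and Li [4] treat rank-one tensors. Chen, Xi and Yu [5] give entrywise bounds under random noise in terms of network flows. Spectral guarantees for deterministic masks in higher rank appear in [6, 7]. These works bound the error of particular estimators, sometimes with statistical lower bounds. We are not aware of earlier work on the complexity of computing the optimal guarantee for a given mask.

Gillis and Glineur [8] show that finding the best rank-one fit to incomplete data is NP-hard. Our problem has no data in its input. It is closer to certifying the restricted isometry property, for which Natarajan and Wu [9] proved hardness of approximation from SSEH, and Weed [10] later proved NP-hardness. The use of SSEH to obstruct a recovery certificate is thus due to earlier work. Our reduction is different, and it determines the exact approximation factor.

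The comparison that gives the factor $\rho^2$ is the Holley–Stroock perturbation argument [11]. Reweighted eigenvalues, as in [12], choose weights to maximize a spectral gap, which is a convex problem. Here an adversary chooses them to minimize it. Our semidefinite program is a form of the matrix-cube relaxation of Ben-Tal and Nemirovski [13]. Its rounding uses the idea of localizing a vector embedding, familiar from spectral partitioning [14].

## 3 Problem Statement

Let $I_x$ and $I_y$ index the $m$ rows and $n$ columns. The graph $G$ has node set $I_x\cup I_y$ and edge set $\Omega\subseteq I_x\times I_y$.

**Assumption 1.** *All masks considered have a connected graph.*

We take $\rho=\sqrt{\bar\alpha/\underline\alpha}>1$, as in [1, Section 6.1], and rescale the entries to lie in $[1,\rho^2]$. Let $\mathcal A_\rho$ be the set of rank-1 matrices with entries in this interval.

An estimator is any map $\Psi:\mathbb R^\Omega\to\mathbb R^{m\times n}$. The **minimax constant** $C(\Omega,\rho)$ is the infimum of the numbers $C$ for which some estimator satisfies
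$$\|\Psi(A^0_\Omega+\Delta)-A^0\|_F\le C\|\Delta\|_F\qquad\text{for all }A^0\in\mathcal A_\rho,\ \Delta\in\mathbb R^\Omega. \tag{2}$$
The estimator does not know $\|\Delta\|_F$. Requiring a rank-1 output changes the constant by a factor of at most 2, since the output can be replaced by a nearest point of $\mathcal A_\rho$.

A **certificate** is a function $U$ with $U(\Omega,\rho)\ge C(\Omega,\rho)$ on all inputs. It has **ratio** $\beta$ if also $U\le\beta C$.

**Notation.** For a positive rank-1 matrix $A$ and $f\in\mathbb R^{I_x\cup I_y}$, let
$$K_A(f)=\sum_{i\in I_x,\,j\in I_y}A_{ij}^2(f_i-f_j)^2,\qquad L_A(f)=\sum_{(i,j)\in\Omega}A_{ij}^2(f_i-f_j)^2.$$
We identify quadratic forms with their matrices. We write $K,L$ for the unweighted forms and $\mathbf 1$ for the all-ones vector. Define
$$\lambda(A)=\max_{f\text{ nonconstant}}\frac{K_A(f)}{L_A(f)}=\lambda_{\max}(K_AL_A^\dagger),\qquad \Lambda=\max_{A\in\mathcal A_\rho}\lambda(A),\qquad \lambda_0=\lambda(\mathbf 1\mathbf 1^T).$$
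The number $\sqrt{\lambda(A^0)}$ is the small-disturbance constant of [1, Theorems 1 and 2]. The nonzero eigenvalues of $K$ lie in $[\min(m,n),m+n]$, so
$$\frac{\min(m,n)}{\lambda_2(L)}\le\lambda_0\le\frac{m+n}{\lambda_2(L)}.$$

Throughout, $t=\rho^4$. The elements of $\mathcal A_\rho$ are exactly the positive matrices with
$$A_{ij}^2=u_iw_j,\qquad u_i\ge1,\quad w_j\ge1,\quad u_iw_j\le t\quad\text{for all }i,j. \tag{3}$$
To obtain this form, normalize a factorization so that $\min_i u_i=1$.

## 4 The minimax constant and the spectral certificate

**Theorem 1.** *For every connected mask and every $\rho>1$, $C(\Omega,\rho)=\sqrt\Lambda$.*

The proof writes the squared difference of two rank-1 matrices as a mixture of squared tangent vectors at these two matrices. The optimal estimator then comes from Kirszbraun's extension theorem, and we do not claim that it is efficient. The exponential lower bound of [1] does not apply to it, because it need not reproduce matrices outside $\mathcal A_\rho$.

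**Corollary 1.** *There holds*
$$\sqrt{\lambda_0}\le C(\Omega,\rho)\le\rho^2\sqrt{\lambda_0}. \tag{4}$$
*An estimator that solves one Laplacian system satisfies (2) with the constant $\rho^2\sqrt{\lambda_0}$.*

In particular, (1) is a valid guarantee for disturbances of every size. We call $\rho^2\sqrt{\lambda_0}$ the *spectral certificate*. It has ratio $\rho^2$.

## 5 Fundamental lower bounds

Let $P$ be a symmetric stochastic matrix with rational entries, indexed by a set $V$ of size $N$. The expansion of a nonempty set $S\subseteq V$ is
$$\Phi(S)=\frac1{|S|}\sum_{v\in S,\,v'\notin S}P_{vv'}.$$
The problem SSE$_\le(\eta,\delta)$ is to distinguish two cases:

- **Yes:** some $S$ with $|S|\le\delta N$ has $\Phi(S)\le\eta$.
- **No:** every $S$ with $|S|\le\delta N$ has $\Phi(S)\ge1-\eta$.

The hypothesis **SSEH$_\le$** says that for every $\eta\in(0,1/2)$ this problem is NP-hard for some $\delta\in(0,1)$; see [16] for this formulation. The hypothesis **SSEH$_=$** has $|S|=\delta N$ in both cases, and is the original formulation of Raghavendra and Steurer [15]. We do not assume that the two are equivalent.

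Only $\delta\le2\eta$ is of interest. A random set of size $s=\lfloor\delta N\rfloor$ has expected expansion at most $1-\frac{s-1}{N-1}$, so for $\delta>2\eta$ there are no large No instances.

Our main result shows that the two ends of (4) are as hard to tell apart as these two cases.

**Theorem 2.** *For every $\rho>1$ and $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. For each fixed $\delta\in(0,2\eta]$, a deterministic polynomial-time reduction maps every sufficiently large instance of* SSE$_\le(\eta,\delta)$ *to a connected square mask such that*

*(a) in the Yes case, $C(\Omega,\rho)\ge(1-\epsilon)\rho^2\sqrt{\lambda_0}$;*

*(b) in the No case, $C(\Omega,\rho)\le(1+\epsilon)\sqrt{\lambda_0}$.*

Taking $\delta=\eta$, with $P=I$ or $P=\mathbf 1\mathbf 1^T/N$, shows unconditionally that both ends of (4) are approached.

**Corollary 2.** *Assume* SSEH$_\le$ *and* P ≠ NP. *Fix $\rho>1$ and $\epsilon\in(0,1)$. For every polynomial-time certificate $U$, there are infinitely many masks on which*
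$$C(\Omega,\rho)\le(1+\epsilon)\sqrt{\lambda_0}\qquad\text{and}\qquad U(\Omega,\rho)\ge(1-\epsilon)\rho^2\sqrt{\lambda_0}.$$
*Hence the best ratio achievable in polynomial time is exactly $\rho^2$.*

The corollary covers guarantees for any estimator, however slow. Only the computation of the guarantee has to be efficient.

The second lower bound concerns entries whose range grows with the matrix.

**Theorem 3.** *Assume* SSEH$_=$ *and* NP ⊄ BPP. *For every $\epsilon\in(0,1)$, no polynomial-time certificate has ratio $\rho^{1-\epsilon}$, even on square masks with integer $\rho=\Theta((m+n)^{1/25})$.*

## 6 A semidefinite programming-based certificate

We now show that the exponent in Theorem 3 cannot be increased.

### 6.1 Algorithm

Let $K^{(i)}$ and $L^{(i)}$ be the contributions of row $i$ to $K$ and $L$:
$$K^{(i)}(f)=\sum_{j\in I_y}(f_i-f_j)^2,\qquad L^{(i)}(f)=\sum_{j:(i,j)\in\Omega}(f_i-f_j)^2.$$
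Consider the following program, in symmetric matrices $X$ and $(X_i)_{i\in I_x}$ of order $m+n$:
$$\sigma_x=\max\Big\{\sum_i\langle K^{(i)},X_i\rangle\ :\ \sum_i\langle L^{(i)},X_i\rangle\le1,\ \ X\mathbf 1=0,\ \ 0\preceq X\preceq X_i\preceq tX\ \ \forall i\Big\}. \tag{5}$$
Define $\sigma_y$ by exchanging rows and columns. The algorithm returns
$$U_{\rm SDP}=\rho\sqrt{\max(\sigma_x,\sigma_y)}.$$
On $\mathbf 1^\perp$ the feasible set is bounded, and suitable multiples of the identity are strictly feasible. For rational $\rho$, the value can therefore be computed to any fixed relative accuracy in polynomial time.

### 6.2 Accuracy Results

**Theorem 4.** *For every connected mask and every $\rho>1$,*
$$C(\Omega,\rho)\le U_{\rm SDP}\le30\,\rho\log\big(2\rho(m+n)\big)\,C(\Omega,\rho).$$

This ratio beats $\rho^2$ once $\rho$ exceeds a constant multiple of $\log(m+n)$. When $\rho$ is polynomial in $m+n$ the ratio is $\rho^{1+o(1)}$, which matches Theorem 3.

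## 7 Discussion and Conclusions

The guarantees of [1] for bounded entries contain two kinds of slack. The extra factors for large disturbances can be removed entirely. The factor $\rho^2$ lost by discarding the unknown weights is unnecessary on some masks. But under the assumptions of Corollary 2, for fixed $\rho$, no efficient certificate reduces it in the worst case. The same corollary shows that the logarithm in Theorem 4 cannot be replaced by an absolute constant.

The hardness conclusions are conditional and concern worst-case masks. They leave room for better certificates on special families. We also leave open whether SSEH$_=$ suffices for Corollary 2, and what the optimal ratio is when $\rho$ grows slowly with $m+n$.

## A Proofs for the minimax constant

### A.1 Theorem 1

**Lemma A.1.** *Any two positive rank-1 matrices $A,B$ satisfy*
$$\|A-B\|_F^2\le\max(\lambda(A),\lambda(B))\,\|(A-B)_\Omega\|_F^2.$$

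*Proof.* Write $B_{ij}/A_{ij}=p_i/p_j$ for a positive vector $p\in\mathbb R^{I_x\cup I_y}$. For $s>0$ and each node $a$, let $f^s_a=p_a\exp(-sp_a^2)$. The usual integral representation of a Cauchy matrix gives
$$\int_0^\infty f^s_af^s_{a'}\,ds=\frac{p_ap_{a'}}{p_a^2+p_{a'}^2}.$$
Hence
$$\int_0^\infty(f_i^s-f_j^s)^2\,ds=\frac{(p_i-p_j)^2}{p_i^2+p_j^2}=\frac{(A_{ij}-B_{ij})^2}{A_{ij}^2+B_{ij}^2}.$$
Multiply by $A_{ij}^2+B_{ij}^2$, and sum over all entries or over $\Omega$. This gives
$$\|A-B\|_F^2=\int_0^\infty(K_A+K_B)(f^s)\,ds,\qquad\|(A-B)_\Omega\|_F^2=\int_0^\infty(L_A+L_B)(f^s)\,ds.$$
The lemma follows from $K_A\preceq\lambda(A)L_A$ and $K_B\preceq\lambda(B)L_B$. □

By the lemma, the map $A_\Omega\mapsto A$, for $A\in\mathcal A_\rho$, is well defined and $\sqrt\Lambda$-Lipschitz. Kirszbraun's theorem [17] states that a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant. Such an extension satisfies (2) with $C=\sqrt\Lambda$.

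The converse is the tangent-direction argument of [1, Theorem 2]. An estimator satisfying (2) returns $B$ on input $B_\Omega$, for each $B\in\mathcal A_\rho$. Therefore
$$\|A-B\|_F\le C\|(A-B)_\Omega\|_F\qquad\text{for all }A,B\in\mathcal A_\rho.$$
Let $A$ have all its entries in $(1,\rho^2)$, and take $B_{ij}=A_{ij}\exp(s(f_i-f_j))$. Letting $s\to0$ gives $K_A(f)\le C^2L_A(f)$, so $\lambda(A)\le C^2$.

Such matrices are dense in $\mathcal A_\rho$, as one sees by replacing $A_{ij}$ with $A_{ij}^{1-s}\rho^s$. Since $\lambda$ is continuous, $\Lambda\le C^2$. □

### A.2 Corollary 1

For $A\in\mathcal A_\rho$ we have $K_A\preceq tK$ and $L_A\succeq L$. Also $\mathbf 1\mathbf 1^T\in\mathcal A_\rho$. Hence $\lambda_0\le\Lambda\le t\lambda_0$, which is (4).

The estimator is the unweighted log least square method of [1, Appendix E], with two clipping steps added:

1. Clip the revealed entries to $[1,\rho^2]$, obtaining $Y$.
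2. Find $h$ minimizing $\sum_\Omega(h_i-h_j-\log Y_{ij})^2$.
3. Let $\hat A_{ij}$ be $\exp(h_i-h_j)$ clipped to $[1,\rho^2]$.

Write $\log A^0_{ij}=h_i^0-h_j^0$. Step 2 is an orthogonal projection, and the logarithm is 1-Lipschitz on $[1,\infty)$. Thus
$$L(h-h^0)\le\sum_\Omega(\log Y_{ij}-\log A^0_{ij})^2\le\|\Delta\|_F^2.$$
The clipped exponential is $\rho^2$-Lipschitz, so $\|\hat A-A^0\|_F^2\le tK(h-h^0)\le t\lambda_0\|\Delta\|_F^2$. □

## B Lower Bounds

Both reductions partition the nodes into blocks, and reveal all entries within each block. We write $\bar\lambda(A)$ for the maximum of $K_A(f)/L_A(f)$ over nonconstant $f$ that are constant on each block. Clearly $\bar\lambda(A)\le\lambda(A)$, and Lemma D.1 gives an inequality in the other direction.

### B.1 Fixed range: proof of Theorem 2

We use the following consequence of [18, Theorem 1.2]. Let $k-2$ be a prime congruent to 1 modulo 4. For every sufficiently large $n_0$, one can construct in polynomial time a symmetric 0/1 matrix $F$ of order $n_0$ with
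$$F\mathbf 1=k\mathbf 1,\qquad\|Fz\|\le3\sqrt k\,\|z\|\quad\text{for all }z\perp\mathbf 1. \tag{6}$$

**Parameters.** Fix a sufficiently small $\gamma\in(0,\epsilon/3]$, and set
$$M=\frac{36t^2}{\gamma^4},\qquad\eta=\frac1{4M},\qquad T=\lceil8t^2\rceil.$$
Then $2T\eta\le\gamma$. For $\delta\le2\eta$ we have $\gamma/\delta\ge72/\gamma^3$. Since $\gamma$ is small, the prime number theorem for arithmetic progressions provides $k$ as above with
$$\frac{\gamma}{2\delta}\le k\le\frac\gamma\delta.$$
All these numbers are constants.

Given an instance $P$ of size $N$, let $c=N^2$, $b=N^3$ and $n_0=Nb$. Asymptotic notation refers to $N\to\infty$, uniformly over $P$, over $A\in\mathcal A_\rho$ and over test functions.

**The mask.** One block $Z$ consists of $n_0$ *main* rows and $Nc$ *auxiliary* columns. For each $v\in V$, a block $Z_v$ consists of $b$ main columns and $c$ auxiliary rows. Thus $m=n=n_0+Nc$. We reveal:

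1. all entries within each block;
2. the pattern $F$ between the $n_0$ main rows and the $n_0$ main columns;
3. for each ordered pair $v\ne v'$, exactly $r_{vv'}=\lceil TkbP_{vv'}\rceil$ entries between the rows of $Z_v$ and the columns of $Z_{v'}$.

For large $N$ we have $r_{vv'}\le bc$. We place these entries so that each row receives at most $\lceil r_{vv'}/c\rceil$ of them and each column at most $\lceil r_{vv'}/b\rceil$. To do so, give the rows nearly equal shares, and fill them in turn while running cyclically through the columns.

The mask is connected, since $F$ joins every $Z_v$ to $Z$. Because $P$ is doubly stochastic, every node has $O(N)$ edges leaving its block. Lemma D.1 gives
$$\sqrt{\lambda(A)}\le(1+o(1))\sqrt{\bar\lambda(A)}+o\big(\sqrt{n_0/k}\big). \tag{7}$$

**Functions constant on blocks.** After subtracting a constant, such an $f$ equals $0$ on $Z$ and $g_v$ on $Z_v$, for some $g\in\mathbb R^V$. Write $A$ as in (3), and let $\bar u$ be the mean of $u$ over the main rows. In matrix products and norms, $u$ denotes its restriction to the main rows. Set
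$$Q=\sum_{j\text{ main}}w_jf_j^2\ \ge\ b\|g\|^2,\qquad\mathcal E(g)=\sum_{v,v'}P_{vv'}(g_v-g_{v'})^2.$$

The main rows contribute exactly $n_0\bar uQ$ to $K_A(f)$. Using $(f_i-f_j)^2\le2f_i^2+2f_j^2$, the auxiliary rows contribute at most
$$2t(nc+Ncb)\|g\|^2\le6tn_0c\|g\|^2=o(n_0Q).$$
Consequently
$$n_0\bar uQ\le K_A(f)\le(1+o(1))\,n_0\bar uQ. \tag{8}$$
The entries of types 2 and 3 give
$$L_A(f)\ge\sum_{j\text{ main}}(Fu)_j\,w_jf_j^2+Tkb\,\mathcal E(g). \tag{9}$$

For $A=\mathbf 1\mathbf 1^T$, (9) gives $L(f)\ge kQ$, with equality when $g=\mathbf 1$. Together with (7) and (8), this shows that for every $P$,
$$\lambda_0=(1+o(1))\,n_0/k. \tag{10}$$

**The Yes case.** Let $|S|\le\delta N$ and $\Phi(S)\le\eta$. Let $g$ be the indicator of $S$, and take $w=\mathbf 1$. Set $u_i=t$ on the main rows that have no neighbor in $\bigcup_{v\in S}Z_v$, and $u_i=1$ on all other rows.

At most $kb|S|\le\gamma n_0$ main rows have such a neighbor. Hence
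$$K_A(f)\ge(1-\gamma)\,t\,n_0\,b|S|.$$
Every revealed entry with $f_i\ne f_j$ has weight $u_iw_j=1$. Counting these entries gives
$$L_A(f)\le kb|S|+2Tkb\,\eta|S|+2N|S|\le(1+\gamma+o(1))\,kb|S|.$$
By (10),
$$\frac{\Lambda}{\lambda_0}\ge(1-o(1))\,\frac{1-\gamma}{1+\gamma}\,t.$$
Claim (a) follows from Theorem 1 and $\gamma\le\epsilon/3$.

**The No case.** Fix any $A\in\mathcal A_\rho$ and any $g$. We show that few columns see an unrepresentative set of rows, and that $f$ cannot concentrate cheaply on them.

Let $J$ be the set of main columns with $(Fu)_j<(1-\gamma)k\bar u$. By (6),
$$|J|\,\gamma^2k^2\bar u^2\le\|F(u-\bar u\mathbf 1)\|^2\le9k\|u\|^2\le9k\,t\,n_0\bar u.$$
Since $\bar u\ge1$ and $k\ge\gamma/(2\delta)$, we get $|J|\le18t\delta Nb/\gamma^3$.

Lemma D.2 provides $h\in\mathbb R^V$ with $\|h\|^2\le4\mathcal E(g)$ and $g_v^2\le2h_v^2+2\|g\|^2/(M\delta N)$ for all $v$. Each $Z_v$ has $b$ columns, and $w_j\le t$. Therefore
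$$\sum_{j\in J}w_jf_j^2\le2tb\|h\|^2+\frac{2t|J|\,\|g\|^2}{M\delta N}\le8tb\,\mathcal E(g)+\frac{36t^2}{\gamma^3M}\,b\|g\|^2\le8tb\,\mathcal E(g)+\gamma Q.$$
Keep only the columns outside $J$ in (9). Using $\bar u\le t$ and $T\ge8t^2$, we obtain
$$L_A(f)\ge(1-\gamma)k\bar u\big[(1-\gamma)Q-8tb\,\mathcal E(g)\big]+Tkb\,\mathcal E(g)\ge(1-\gamma)^2k\bar uQ.$$
By (7), (8) and (10), $\Lambda/\lambda_0\le(1+o(1))(1-\gamma)^{-2}$. Claim (b) follows from Theorem 1. □

### B.2 Corollary 2

Apply Theorem 2 with $\epsilon/2$, and take the $\delta$ that SSEH$_\le$ provides for the resulting $\eta$. On large Yes instances, $U\ge(1-\epsilon/2)\rho^2\sqrt{\lambda_0}$.

If the corollary failed, we would have $U<(1-\epsilon)\rho^2\sqrt{\lambda_0}$ on all large No instances. Computing $U$ and approximating the eigenvalue $\lambda_0$ would then solve SSE$_\le(\eta,\delta)$ in polynomial time, a contradiction. Letting $\epsilon\to0$ and using Corollary 1 gives the last assertion. □

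### B.3 Polynomial range: proof of Theorem 3

We use the gap form of Manurangsi's biclique theorem [19, Theorem 3 and Appendix B], also stated in [20]. Assume SSEH$_=$ and NP ⊄ BPP, and fix $\eta\in(0,1/10)$. After complementing the graph, the theorem says that no polynomial-time algorithm distinguishes the following cases for an $N\times N$ 0/1 matrix $H$:

- **Yes:** $H$ has a zero submatrix with at least $N^{1-\eta}$ rows and at least $N^{1-\eta}$ columns.
- **No:** $H$ has no zero $s\times s$ submatrix, where $s=\lceil N^\eta\rceil$.

Take $\eta<\epsilon/10$. We may assume that $N$ is large and $H\ne0$. Set $\rho=\lfloor N^{1/5}\rfloor$, so that $ts\le N$.

**The mask.** Choose a prime $q\in[4N^2,8N^2]$, and let $R$ be the incidence matrix of the projective plane over $\mathbb F_q$. It has order $b=q^2+q+1$, and its row and column sums equal $k=q+1$. The identity $RR^T=qI+\mathbf 1\mathbf 1^T$ gives
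$$\big\|R-\tfrac kb\mathbf 1\mathbf 1^T\big\|=\sqrt q.$$

There are two blocks. The first has $Nb$ main rows and $b$ auxiliary columns. The second has $Nb$ main columns and $b$ auxiliary rows. We reveal all entries within each block, and the pattern $H\otimes R$ between the main rows and the main columns. The mask is connected, and $m=n=(N+1)b=\Theta(N^5)$. Hence $\rho=\Theta((m+n)^{1/25})$.

**Reduction to a bilinear form.** Write $A$ as in (3). The main rows form $N$ groups of size $b$, as do the main columns. Let $u^a,w^{a'}$ be the restrictions of $u,w$ to these groups, and let $\bar u,\bar w\in[1,t]^N$ collect their means. Define
$$\theta=\frac{(\mathbf 1^T\bar u)(\mathbf 1^T\bar w)}{\bar u^TH\bar w}\ge1.$$

Let $f$ be the indicator of one block, so that $\bar\lambda(A)=K_A(f)/L_A(f)$. Pairs of main nodes contribute $b^2(\mathbf 1^T\bar u)(\mathbf 1^T\bar w)$ to $K_A(f)$. Pairs of auxiliary nodes contribute at most $tb^2$, which is no larger. All other row–column pairs lie within a block. For any two groups,
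$$\big|(u^a)^TRw^{a'}-kb\,\bar u_a\bar w_{a'}\big|\le\sqrt q\,\|u^a\|\|w^{a'}\|\le\sqrt q\,bt\le\tfrac12kb\,\bar u_a\bar w_{a'}.$$
Thus $L_A(f)$ lies between $\frac12$ and $\frac32$ times $kb\,\bar u^TH\bar w$, and
$$\tfrac23\,\theta\,b/k\le\bar\lambda(A)\le4\,\theta\,b/k.$$

Apply Lemma D.1 with $c=b$ and $D=Nk$. Since $b/k\ge q\ge4N^2$ and $t\le N$, we have $2tD/c\le1$ and $t(m+n)/c\le b/k$. It follows that
$$\tfrac23\,\theta\,b/k\le\lambda(A)\le25\,\theta\,b/k. \tag{11}$$

**The two cases.** In the Yes case, set $u=\rho^2$ on the row groups of the zero submatrix and $w=\rho^2$ on its column groups. Set all other weights to 1. Then $\bar u_a\bar w_{a'}\le\rho^2$ whenever $H_{aa'}=1$, so
$$\theta\ge\frac{\rho^4N^{2-2\eta}}{\rho^2N^2}=\rho^2N^{-2\eta}.$$

In the No case, take any $A\in\mathcal A_\rho$. The probability vectors $\bar u/(\mathbf 1^T\bar u)$ and $\bar w/(\mathbf 1^T\bar w)$ have entries at most $t/N\le1/s$. Each is therefore a convex combination of uniform distributions on sets of size $s$. Every $s\times s$ submatrix of $H$ contains a one, so $1/\theta\ge1/s^2$.

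By (11) and Theorem 1, $C/\sqrt{b/k}$ is at least $\sqrt{2/3}\,\rho N^{-\eta}$ in the Yes case, and at most $5s$ in the No case. The ratio of these thresholds is at least $\rho N^{-2\eta}/13$, which exceeds $\rho^{1-\epsilon}$ for large $N$. A certificate with ratio $\rho^{1-\epsilon}$ would thus distinguish the two cases. □

## C Accuracy proof for the semidefinite certificate

**Validity.** In (3), either $\max_jw_j\le\rho^2$ or $\max_iu_i\le\rho^2$. By symmetry, suppose the former. Take a nonzero $f\perp\mathbf 1$, scaled so that $\sum_iu_iL^{(i)}(f)=1$. Then $X=ff^T$ and $X_i=u_iX$ are feasible in (5). Hence
$$K_A(f)\le\rho^2\sum_iu_iK^{(i)}(f)\le\rho^2\sigma_x,\qquad L_A(f)\ge1.$$
This proves $\Lambda\le\rho^2\max(\sigma_x,\sigma_y)$, that is, $C\le U_{\rm SDP}$.

For the other inequality it suffices, by symmetry, to bound $\sigma_x$ in terms of $\Lambda$. Set
$$\nu=m+n,\qquad\xi=\frac1{16t\nu^3},\qquad\ell=\log(\nu/\xi)=4\log(2\rho\nu).$$

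**Geometry of a solution.** Take an optimal solution of (5), and write $X$ as the Gram matrix of vectors $v_a\in\mathbb R^\nu$. With $e_a$ denoting the standard basis vectors, define for each row $i$ and node $a$
$$d_i(a)=\sqrt{(e_i-e_a)^TX_i(e_i-e_a)/t}.$$
Then $d_i(i)=0$. The triangle inequality and $X_i\preceq tX$ give $|d_i(a)-d_i(a')|\le\|v_a-v_{a'}\|$. The objective and the other constraints give
$$\sigma_x=t\sum_{i,j}d_i(j)^2,\qquad t\sum_{(i,j)\in\Omega}d_i(j)^2\le1,\qquad\sum_{(i,j)\in\Omega}\|v_i-v_j\|^2\le1. \tag{12}$$
By Cauchy–Schwarz along a path of $G$, we have $d_i(j)\le\|v_i-v_j\|\le\sqrt\nu$ for all $i,j$.

For any $S\subseteq I_x$, take $u=t$ on $S$, $u=1$ elsewhere, and $w=\mathbf 1$. The definition of $\Lambda$ gives, for every $f$,
$$t\sum_{i\in S}K^{(i)}(f)\le\Lambda\Big(t\sum_{i\in S}L^{(i)}(f)+L(f)\Big). \tag{13}$$

**One scale.** Fix $r\in(0,\sqrt\nu]$. Let $\varphi_a$ be the Gaussian density with mean $v_a$ and covariance $s^2I$, where $s^2=r^2/(8\ell)$. For $z\in\mathbb R^\nu$, let $a(z)$ be a node whose vector is nearest to $z$, with ties broken in a fixed order. We apply (13) to
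$$f^z_a=\sqrt{\varphi_a(z)},\qquad S_z=\{i:d_i(a(z))>2r\},$$
and integrate over $z$.

First, $\int f^z_af^z_{a'}\,dz=\exp(-\|v_a-v_{a'}\|^2/(8s^2))$. Using $1-\exp(-x)\le x$ and (12),
$$\int L(f^z)\,dz\le\frac1{4s^2}=\frac{2\ell}{r^2}. \tag{14}$$

Next, let $z$ have density $\varphi_a$. If $\|v_{a'}-v_a\|>r$, then $z$ is at least as close to $v_{a'}$ as to $v_a$ with probability at most $\exp(-r^2/(8s^2))=\xi/\nu$. By a union bound, $\|v_{a(z)}-v_a\|\le r$ with probability at least $1-\xi$. Hence the numbers $p_{ia}=\int_{\{z:\,i\in S_z\}}\varphi_a(z)\,dz$ satisfy
$$p_{ia}\le\xi\ \text{ if }d_i(a)\le r,\qquad p_{ia}\ge1-\xi\ \text{ if }d_i(a)>3r.$$
In particular $p_{ii}\le\xi$.

Let $q_{ij}=\int_{\{z:\,i\in S_z\}}(f_i^z-f_j^z)^2\,dz$. The triangle inequality in $L^2$ and the nonnegativity of $f^z$ give
$$(\sqrt{p_{ij}}-\sqrt{p_{ii}})^2\le q_{ij}\le p_{ii}+p_{ij}.$$
So $q_{ij}\le2\xi+1_{\{d_i(j)>r\}}$ always, and $q_{ij}\ge1-2\sqrt\xi\ge\frac12$ when $d_i(j)>3r$.

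Let $B(r)$ be the number of pairs $(i,j)\in I_x\times I_y$ with $d_i(j)>3r$. Integrating (13), multiplying by $r^2$ and using (14) gives
$$\tfrac12tr^2B(r)\le\Lambda\Big(tr^2\,\big|\{(i,j)\in\Omega:d_i(j)>r\}\big|+2\xi tr^2|\Omega|+2\ell\Big).$$
The first term in parentheses is at most 1 by (12). The second is at most $2\xi t\nu^3\le1$. Therefore
$$tr^2B(r)\le4(1+\ell)\Lambda. \tag{15}$$

**All scales.** By (12), $\sigma_x=\int_0^{\sqrt\nu}18\,t\,r\,B(r)\,dr$. Split the integral at $r_0=1/(\nu\sqrt t)$. Use $B(r)\le\nu^2$ below $r_0$, and (15) above it. Since $\log(\sqrt\nu/r_0)\le\ell/2$ and $\Lambda\ge1$,
$$\sigma_x\le9+36\,\ell(1+\ell)\Lambda\le36(1+\ell)^2\Lambda.$$
Finally, $6(1+\ell)\le30\log(2\rho\nu)$. Theorem 4 follows from Theorem 1. □

## D Technical Lemmas

**Lemma D.1.** *Suppose the nodes of $G$ are partitioned into at least two blocks, each with at least $c$ rows and at least $c$ columns, and all entries within each block are revealed. Suppose every node has at most $D$ edges leaving its block. Then for every $A\in\mathcal A_\rho$,*
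$$\sqrt{\lambda(A)}\le\Big(1+\sqrt{2tD/c}\Big)\sqrt{\bar\lambda(A)}+\sqrt{t(m+n)/c}.$$

*Proof.* Write $f=\bar f+f'$, where $\bar f$ replaces $f$ by its mean on each block. Each block is a complete bipartite graph, whose algebraic connectivity is at least $c$. Hence $c\|f'\|^2\le L(f)\le L_A(f)$, and
$$K_A(f')\le t(m+n)\|f'\|^2\le\frac{t(m+n)}c\,L_A(f).$$
Let $L_A^{\rm out}$ be the part of $L_A$ coming from edges between blocks. Then $L_A^{\rm out}(f')\le2tD\|f'\|^2$, and so
$$\sqrt{L_A(\bar f)}=\sqrt{L_A^{\rm out}(\bar f)}\le\sqrt{L_A^{\rm out}(f)}+\sqrt{L_A^{\rm out}(f')}\le\Big(1+\sqrt{2tD/c}\Big)\sqrt{L_A(f)}.$$
Insert both bounds into $\sqrt{K_A(f)}\le\sqrt{\bar\lambda(A)L_A(\bar f)}+\sqrt{K_A(f')}$. □

The last lemma combines the subsampling argument of [21] with the standard proof of Cheeger's inequality.

**Lemma D.2.** *Let $P$ be a No instance of* SSE$_\le(\eta,\delta)$ *with $\delta N\ge4$, and let $1\le M\le1/(4\eta)$. For every $g\in\mathbb R^V$ there is $h\in\mathbb R^V$ such that*
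$$\|h\|^2\le4\,\mathcal E(g),\qquad g_v^2\le2h_v^2+\frac{2\|g\|^2}{M\delta N}\quad\text{for all }v.$$

*Proof.* We first show that $\Phi(S)\ge\frac12$ whenever $|S|\le M\delta N$. Let $s_0=\lfloor\delta N\rfloor$. The claim holds by assumption if $|S|\le s_0$. Otherwise, let $I(S)=\sum_{v,v'\in S}P_{vv'}$, and let $S'$ be a uniformly random subset of $S$ of size $s_0$. Then
$$\frac{s_0(s_0-1)}{|S|^2}\,I(S)\le\mathbb E\,I(S')\le\eta s_0.$$
Since $s_0-1\ge\delta N/2$, this gives $1-\Phi(S)=I(S)/|S|\le2M\eta\le\frac12$.

Now let $\tau=\|g\|/\sqrt{M\delta N}$ and $h_v=\max(|g_v|-\tau,0)$. Then $|g_v|\le h_v+\tau$, which gives the second inequality of the lemma.

The support of $h$ has size at most $M\delta N$. Hence every nonempty level set $\{v:h_v^2>x\}$ with $x\ge0$ has expansion at least $\frac12$. Integrating over $x$ and applying Cauchy–Schwarz,
$$\|h\|^2\le\sum_{v,v'}P_{vv'}\,|h_v^2-h_{v'}^2|\le\sqrt{\mathcal E(h)}\,\Big(\sum_{v,v'}P_{vv'}(h_v+h_{v'})^2\Big)^{1/2}\le2\|h\|\sqrt{\mathcal E(h)}.$$
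Since $|h_v-h_{v'}|\le|g_v-g_{v'}|$, we conclude that $\|h\|^2\le4\mathcal E(h)\le4\mathcal E(g)$. □
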